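# On the Number of Local Minima in Distributed Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data heterogeneity is believed to help decentralized algorithms leave local minima, even when gradients are exact. This paper asks whether decentralization leaves fewer places in which to get stuck. For local risks equal to a common quadratic plus independent stationary Gaussian fluctuations, we show that it leaves more. First, in every dimension and on every connected graph that does not average exactly, consensus and diffusion have more traps (locally minimal fixed points) in expectation than the centralized method, and this expectation increases strictly with the step size. The proof rests on a Slepian-type inequality for counts of critical points. Second, for isotropic fluctuations in high dimension, we find the exponential growth rate of the expected number of fixed points on an arbitrary graph, and the threshold at which it becomes positive. Below the threshold, the fixed point is unique with overwhelming probability. On vertex-transitive graphs, the threshold is a critical value of the excess risk. Third, below the threshold, decentralized models are flatter than the centralized model and have a smaller generalization gap, although there is no second minimum to escape to. Their population risk is nevertheless higher.

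## I. Introduction and related works

A network of agents can train a model in two ways. In a *centralized* method, one processor averages all gradients and keeps a single model. In a *decentralized* method, each agent keeps its own model and mixes it with those of its neighbors. The two standard decentralized strategies are *consensus* and *diffusion* [2], [3].

Cao, Wu, Yuan and Sayed [1] compared the three methods near a local minimum. They found that heterogeneity adds a term to the excess risk of the decentralized methods, and that this term is larger for consensus than for diffusion. They read the excess risk as an escaping efficiency and inferred that decentralized methods leave minima more easily and settle in flatter ones. The additional term does not depend on the batch size, so the advantage should be clearest with full batches.

With full batches, however, the recursions are deterministic, and a deterministic recursion cannot leave one of its own attracting fixed points. This suggests a question that a local analysis does not address: *does decentralization reduce the number of such points?* Separated agents might average out the ruggedness of the risk. They might also be caught by the ruggedness of their own data. We answer the question for a standard Gaussian model of nonconvex risks, and find that the second effect always wins in expectation.

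**Notation.** The all-ones vector is $\mathbf 1$, the entrywise product is $\circ$, and $\mathbb I\{\cdot\}$ is an indicator. The numbers of positive and negative eigenvalues of a symmetric matrix are $n_\pm(\cdot)$. For the matrices $A,B,C,P,S,T$ below, a calligraphic letter denotes the Kronecker product with $I_M$, as in $\mathcal A=A\otimes I_M$. We write $D_y$ for $\mathrm{diag}(y)$ and for its product with an identity of the required size. The positive constants $c,c'$ may change from line to line.

### A. Related works

Disagreement among agents has been linked to sharpness-aware minimization in [4] and used deliberately to find flat minima in [5]. The bias caused by heterogeneity is expanded to first order in the step size in [6]. These works, like [1], do not count fixed points. Kac–Rice counts for centralized empirical risks are an active subject; see [7] and its references.

Consensus is gradient descent on a penalized risk [8]. In our model, that risk is the *elastic manifold* of statistical physics. Its one-site version was solved by Fyodorov [9] and by Fyodorov and Williams [10]. For periodic lattices, Fyodorov and Le Doussal [11] derived the exponential growth rates of the expected numbers of critical points and minima. Ben Arous, Bourgade and McKenna [12] proved these formulas, and theirs is the closest rigorous result. It determines the counts up to a factor $e^{o(M)}$ in dimension $M$. The Hessian at the global minimum is studied in [13], [14], and the free energy in [15]. Xu and Zeng [14] left open whether the expected number of critical points tends to one in the simple phase.

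Our comparison inequality uses Slepian's interpolation [16] and the smoothing device of Yamada and Watanabe [17]. We apply them to the functions $|\det Y|\,\mathbb I\{n_-(Y)=j\}$, whose quasiconvexity was discovered by Šverák [18]. Our high-dimensional bounds adapt the duality for characteristic polynomials of Brézin and Hikami [19] and Lehner's use of creation operators [20].

### B. Contribution

(1) We prove that mixing cannot increase the expected number of fixed points of any index (Theorem III.3). Hence both decentralized methods have more traps than the centralized one, increasingly so with the step size (Theorem III.4). These results are non-asymptotic. We know of no earlier inequality of this kind, even for lattices.

(2) We extend the growth rates of [11], [12] from lattices to arbitrary graphs and to diffusion. For the total count, we reduce the error $e^{o(M)}$ to a polynomial factor. We also prove that the expected count tends to one throughout the interior of the simple phase, which answers the question in [14] (Theorem IV.2).

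(3) We show that a large excess risk, which signals escape in [1], forces exponentially many fixed points in expectation in this model (Corollary IV.3).

(4) We compute the flatness and the generalization gap when the fixed point is unique (Theorem IV.4).

## II. Problem statement

### A. Random risk functions

Consider $K$ agents with risks on $\mathbb R^M$ of the form
$$J_k(w)=J^o(w)+V_k(w),\qquad J^o(w)=\frac\nu2\|w\|^2,\qquad J(w)=\frac1K\sum_{k=1}^KJ_k(w),\tag{1}$$
where $\nu>0$. Here $J^o$ plays the role of the population risk, and $V_k$ is the sampling error of the data held by agent $k$.

**Assumption II.1 (Gaussian fluctuations).** The $V_k$ are independent centered Gaussian fields with $\mathbb E V_k(w)V_k(w')=\int e^{\mathrm iz^{\mathsf T}(w-w')}\omega(dz)$. The finite symmetric measure $\omega$ has a positive density and moments of all orders. $\square$

Independence and Gaussianity model large shards of independent data. Stationarity and the quadratic $J^o$ are idealizations. The fields are smooth, and we write $R_g\succ0$ for the covariance of $\nabla V_k(w)$. Unlike [1], we do not require the local Hessians to be close to one another.

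### B. Full-batch gradient algorithms

**Assumption II.2 (Graph and step size).** The combination matrix $A$ is symmetric and doubly stochastic, its graph is connected with at least one self-loop, and $A\ne\mathbf 1\mathbf 1^{\mathsf T}/K$. The step size satisfies $\theta:=\mu\nu\in(0,1)$. $\square$

Let $W=\mathrm{col}\{w_k\}$, $\mathcal J(W)=\sum_kJ_k(w_k)$ and $\mathcal V(W)=\sum_kV_k(w_k)$. Consensus and diffusion iterate, respectively,
$$W\mapsto\mathcal AW-\mu\nabla\mathcal J(W),\qquad W\mapsto\mathcal A\big(W-\mu\nabla\mathcal J(W)\big).$$
The centralized method is diffusion with $\mathbf 1\mathbf 1^{\mathsf T}/K$ in place of $A$. In all three cases, the fixed-point equation can be rearranged as
$$W=-\nu^{-1}\mathcal P\,\nabla\mathcal V(W),\tag{2}$$
where the *response matrix* $P=[p_{k\ell}]$ is
$$P_{cen}=\tfrac1K\mathbf 1\mathbf 1^{\mathsf T},\qquad P_{dif}=\theta\big(I-(1-\theta)A\big)^{-1}A,\qquad P_{con}=\theta\big((1+\theta)I-A\big)^{-1}.\tag{3}$$
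Expanding the inverses shows that these matrices are symmetric and doubly stochastic, with positive entries. The matrix $P_{dif}$ may be singular or indefinite.

### C. Equilibria and traps

Let $P$ be any real symmetric $K\times K$ matrix. Write $P=CSC^{\mathsf T}$, where $S$ is diagonal with entries $\pm1$. At a point $W$, put $X_k=\nabla^2V_k(w_k)/\nu$ and $\mathcal X=\mathrm{diag}\{X_k\}$.

**Definition II.3 (Traps).** An *equilibrium* is a solution of (2). It is nondegenerate if $\det(I+\mathcal P\mathcal X)\neq0$, and its *index* is then
$$\mathrm{ind}=n_-(\mathcal S+\mathcal C^{\mathsf T}\mathcal X\mathcal C)-n_-(\mathcal S).\tag{4}$$
A *trap* is an equilibrium of index zero. We write $N_j(P)$ for the expected number of equilibria of index $j$, and $N(P)=\sum_jN_j(P)$. $\square$

**Lemma II.4 (Meaning of the index).** *The index does not depend on the factorization of $P$, and $\det(I+\mathcal P\mathcal X)$ has sign $(-1)^{\mathrm{ind}}$. Moreover:*

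*(a) The traps of the centralized method are the nondegenerate local minima of $J$. Those of consensus are the nondegenerate local minima of $\mathcal J(W)+\frac1{2\mu}W^{\mathsf T}(I-\mathcal A)W$.*

*(b) Suppose a nondegenerate equilibrium of consensus or diffusion satisfies*
$$\mu\|\nabla^2\mathcal J(W)\|<\min\{1,\,1+\lambda_{\min}(A)\}.\tag{5}$$
*Then its index is the number of eigenvalues of the Jacobian of the recursion outside $(-1,1)$. In particular, it is attracting if and only if it is a trap.*

*Proof.* See Appendix A. ∎

Condition (5) rules out overshooting caused by too large a step. Our counts ignore that separate source of instability.

## III. Number of traps in multi-agent learning

Assumptions II.1 and II.2 are in force from now on.

### A. Counting formula

By stationarity, the law of $\mathcal X$ at a deterministic point does not depend on the point. Expectations involving $\mathcal X$ refer to this law.

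**Lemma III.1 (Count and excess risk).** *For every symmetric $P$, almost surely there is at least one equilibrium and all equilibria are nondegenerate. Furthermore,*
$$N_j(P)=\mathbb E\big[\,|\det(I+\mathcal P\mathcal X)|\,\mathbb I\{\mathrm{ind}=j\}\big].\tag{6}$$
*The expected sum of $\frac1K\sum_kJ^o(w_k)$ over the equilibria of index $j$ equals $N_j(P)\,\mathrm{ER}(P)$, where*
$$\mathrm{ER}(P)=\frac{\mathrm{Tr}(R_g)}{2\nu K}\,\mathrm{Tr}(P^2).\tag{7}$$

*Proof.* See Appendix A. ∎

Formula (6) is the usual Kac–Rice count [11], written so that it covers singular $P$. The quantity (7) is the mean excess population risk at a trap. If $\lambda_2,\dots,\lambda_K$ are the eigenvalues of $A$ other than one, then
$$\mathrm{Tr}(P_{con}^2)=1+\sum_{k\ge2}\frac{\theta^2}{(1-\lambda_k)^2}+O(\theta^3),\qquad \mathrm{Tr}(P_{dif}^2)=1+\sum_{k\ge2}\frac{\theta^2\lambda_k^2}{(1-\lambda_k)^2}+O(\theta^3).$$
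These are the spectral factors in the steady-state formulas of [1].

### B. A comparison inequality

We say that a centered Gaussian symmetric matrix $Z$ is *of Hessian type* if $\mathbb EZ_{ab}Z_{cd}$ is invariant under all permutations of $(a,b,c,d)$. The Hessian of $V_k$ has this property, since its covariance is $\int z_az_bz_cz_d\,\omega(dz)$. So does $\mathcal X$, and so does $F^{\mathsf T}\mathcal XF$ for any fixed matrix $F$.

**Lemma III.2 (Slepian inequality for determinants).** *Let $Z_0,Z_1$ be $n\times n$ matrices of Hessian type such that*
$$q(u):=\mathrm{Var}(u^{\mathsf T}Z_1u)-\mathrm{Var}(u^{\mathsf T}Z_0u)\ge0\quad\text{for all }u\in\mathbb R^n.$$
*Let $f_j(Y)=|\det Y|\,\mathbb I\{n_-(Y)=j\}$. Then, for every symmetric $S$ and every $j$,*
$$\mathbb Ef_j(S+Z_0)\le\mathbb Ef_j(S+Z_1).\tag{8}$$
*Suppose also that $S$ is invertible, that $\det(S+sZ^\star)=(1-s)\det S$ for some $Z^\star$ in the support of $Z_1$ and all $s$, and that $q(u)>0$ for a null vector $u$ of $S+Z^\star$. Then (8) is strict for $j=n_-(S)$.*

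*Proof.* See Appendix B. ∎

Quasiconvexity [18] covers the case in which $Z_1$ is $Z_0$ plus the Hessian of an independent stationary field. There $q$ is a nonnegative mixture of fourth powers of linear forms. We need the weaker hypothesis $q\ge0$, because the forms produced by mixing vanish only to second order at configurations where the agents agree.

### C. Network analysis

**Theorem III.3 (Mixing removes equilibria).** *Let $P$ be symmetric, and let $T\in\mathbb R^{K\times K}$ satisfy $\|Tx\|_4\le\|x\|_4$ for all $x$, as every doubly stochastic matrix does. Then*
$$N_j(TPT^{\mathsf T})\le N_j(P)\quad\text{for every }j.$$
*The inequality is strict for $j=0$ if, for some $k$, $p_{kk}\ne0$ and $\|TPe_k\|_4<\|Pe_k\|_4$.*

*Proof.* See Appendix C. ∎

Reducing the step size transforms $P$ in exactly this way, which answers our question.

**Theorem III.4 (Decentralization creates traps).** *For every $M$ and $K$, the following hold.*

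*(a) For consensus and for diffusion, $N_0$ is strictly increasing in $\mu$ and tends to $N_{0,cen}$ as $\mu\to0$. In particular,*
$$N_{0,cen}<N_{0,dif}(\mu),\qquad N_{0,cen}<N_{0,con}(\mu).$$

*(b) Suppose that $a_{kk}\ge3/5$ for all $k$, or that $A$ is the square of a symmetric doubly stochastic matrix. Then*
$$N_{0,dif}\Big(\frac{\mu}{1+\mu\nu}\Big)<N_{0,con}(\mu).$$

*Both statements hold with weak inequalities for every $N_j$.*

*Proof.* See Appendix C. ∎

The resulting order (centralized, diffusion, consensus) is the order of increasing escaping efficiency in [1]. The step sizes in part (b) differ by $O(\mu^2)$. Corollary IV.3 compares the two methods at equal step sizes in high dimension.

## IV. Flatness and the number of traps in high dimension

We now fix the network, $\mu$ and $\nu$, and let $M$ grow.

**Assumption IV.1 (Isotropy).** The covariance is $\mathbb EV_k(w)V_k(w')=M\varrho\big(\|w-w'\|^2/(2M)\big)$, where $\varrho(r)=\int e^{-tr}\pi(dt)$. Here $\pi$ is a fixed nonzero finite measure on $(0,\infty)$ with moments of all orders. $\square$

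Set $\zeta^2=-\varrho'(0)$, $\sigma^2=\varrho''(0)$ and $\beta=\sigma/\nu$, so that $R_g=\zeta^2I$. Let $B=\beta P$. For $y\in[0,\infty)^K$, let $B[y]=D_y^{1/2}BD_y^{1/2}$ and define
$$\Phi(y)=\tfrac12\log\det\big(I+B[y]^2\big)-\tfrac12\|y\|^2,$$
$$\Psi(y)=\log\det\big(I+B[y]\big)-\mathrm{Tr}\Big(B[y]\big(I+B[y]\big)^{-1}\Big)-\tfrac12\|y\|^2,$$
the latter for $B\succeq0$. Finally, set
$$\Sigma=\max_{y\ge0}\Phi(y),\qquad\Sigma_0=\max_{y\ge0}\Psi(y),\qquad\Lambda=\lambda_{\max}(B\circ B).$$

**Theorem IV.2 (Growth rates on an arbitrary graph).** *Under Assumption IV.1, let $P$ be any matrix in (3). The following hold with constants independent of $M$.*

*(a) For every $M$,*
$$e^{M\Sigma}\le N(P)\le c\,M^{3K/2}e^{M\Sigma},\tag{9}$$
*and $\Sigma>0$ if and only if $\Lambda>1$.*

*(b) If $\Lambda<1$, then $N(P)\le1+ce^{-c'M}$. With probability at least $1-ce^{-c'M}$, there is exactly one equilibrium and it is a trap.*

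*(c) If $P\succeq0$, then $M^{-1}\log N_0(P)\to\Sigma_0$, and $\Sigma_0>0$ if and only if $\Lambda>1$.*

*(d) There is $R=R(K,\beta)$ such that, if $\mu(\nu+\sigma R)<\min\{1,1+\lambda_{\min}(A)\}$, the expected number of equilibria violating (5) is at most $e^{-M}$.*

*Proof.* See Appendices D, E and F. ∎

Part (c) always applies to the centralized method and to consensus, and it applies to diffusion when $A\succeq0$. The condition in (d) is compatible with $\Lambda>1$. Indeed, replacing $(A,\mu)$ by $(I-\alpha(I-A),\alpha\mu)$ leaves $P_{con}$ unchanged, and the condition holds for small $\alpha>0$ independent of $M$. The exponentially many traps are then attractors of the actual recursion.

**Corollary IV.3 (A critical excess risk).** *Under Assumption IV.1, let $\mathrm{ER}_c=M\nu\zeta^2/(2\sigma^2)$. Then*
$$\Lambda\ge\mathrm{ER}(P)/\mathrm{ER}_c,$$
*with equality if the weighted graph is vertex-transitive. Moreover, if $\mu\nu\le1+\lambda_{\min}(A)$, then at equal step sizes*
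$$\Sigma_{cen}\le\Sigma_{dif}\le\Sigma_{con}.$$
*The same order holds for $\Sigma_0$ when $A\succeq0$.*

*Proof.* See Appendix G. ∎

In [1], an excess risk above the barrier height is the criterion for leaving a basin. Here, an excess risk above $\mathrm{ER}_c$ forces exponentially many equilibria in expectation.

The experiments in [1] also show flatter models and smaller generalization gaps under decentralization. Our model produces both effects with a single equilibrium.

**Theorem IV.4 (Flatness without escape).** *Under Assumption IV.1, let $P$ be a matrix in (3) with $\Lambda<1$. Put $r_{k\ell}=\frac{\zeta^2}{2\nu^2}\|P(e_k-e_\ell)\|^2$. At the unique equilibrium, in probability as $M\to\infty$,*
$$\frac1M\mathrm{Tr}\,\nabla^2J(w_k)\to\nu+\frac1{K\nu}\sum_\ell p_{k\ell}\,\varrho''(r_{k\ell}),\tag{10}$$
$$\frac1M\big(J^o(w_k)-J(w_k)\big)\to\frac1{K\nu}\sum_\ell p_{k\ell}\,|\varrho'(r_{k\ell})|,\tag{11}$$
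$$\frac1MJ^o(w_k)\to\frac{\zeta^2}{2\nu}[P^2]_{kk}.\tag{12}$$
*For consensus and diffusion, the limits (10) and (11) are strictly below their centralized values at every agent. The network average of (12) is strictly above its centralized value.*

*Proof.* See Appendix H. ∎

The centralized model is fitted to all $K$ sampling errors at one point. This lowers its training risk and raises its curvature. In a decentralized network, $V_\ell$ is fitted at $w_\ell$, and both effects have partly decayed by the time $V_\ell$ is evaluated at $w_k$. A smaller Hessian trace and a smaller gap are therefore not, by themselves, evidence that a better minimum was selected.

## V. A worked example

Take the ring with $K=16$ and weights $1/3$, whose eigenvalues are $(1+2\cos(\pi k/8))/3$ for $k=0,\dots,15$. Let $\theta=0.05$ and $\beta^2=10$. The ring is vertex-transitive, so $\Lambda=\beta^2\mathrm{Tr}(P^2)/16$. Evaluating (3) gives:

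| Method | $\mathrm{Tr}(P^2)$ | $\Lambda$ | Behavior for large $M$ |
|---|---|---|---|
| Centralized | 1 | 0.625 | one equilibrium with high probability |
| Diffusion | 1.536 | 0.960 | one equilibrium with high probability |
| Consensus | 1.622 | 1.014 | exponentially many traps in expectation |

The aggregate risk here has a single critical point with high probability, so the additional traps are created by the algorithm.

## VI. Conclusion

We counted the fixed points of three distributed algorithms on Gaussian random risks. Decentralization increases the expected number of traps in every dimension. In high dimension, one eigenvalue decides whether there is a unique equilibrium or exponentially many in expectation. When it is unique, decentralized models are flatter but have a higher population risk.

These results do not contradict the local expansions of [1], which assume a small Hessian disagreement. They show that a larger excess risk need not mean fewer traps. Several limitations remain. Above the threshold we compute expected counts, which may exceed typical ones. The model has no nonconvex component shared by all agents, and we do not study basin sizes or mini-batch noise. Finally, we have not proved Theorem III.4(b) for every combination matrix or at exactly equal step sizes.

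## Appendix A. Proofs for Lemmas II.4 and III.1

*Lemma II.4.* The sign claim follows from
$$\det(\mathcal S+\mathcal C^{\mathsf T}\mathcal X\mathcal C)=\det\mathcal S\,\det(I+\mathcal P\mathcal X).\tag{13}$$
For invertible $\mathcal X$, compute the inertia of $\begin{bmatrix}\mathcal S&\mathcal C^{\mathsf T}\\\mathcal C&-\mathcal X^{-1}\end{bmatrix}$ through each of its two Schur complements. This gives
$$\mathrm{ind}=n_+(\mathcal X^{-1}+\mathcal P)-n_+(\mathcal X),\tag{14}$$
which does not involve the factorization. Independence of the factorization extends to singular $\mathcal X$, since (4) is locally constant where (13) is nonzero.

For the centralized method, take $C=\mathbf 1/\sqrt K$ and $S=1$. The matrix in (4) is then $\nabla^2J/\nu$. For consensus, the equilibria are the critical points of the penalized risk, whose Hessian is $\nu(\mathcal P^{-1}+\mathcal X)$. Taking $C=P^{1/2}$ proves (a).

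The Jacobian of consensus is $\mathcal A-\mu\nabla^2\mathcal J=I-\theta(\mathcal P^{-1}+\mathcal X)$. Under (5) its eigenvalues exceed $-1$, which proves (b) for consensus.

The Jacobian of diffusion is $\mathcal AH$, with $H=I-\mu\nabla^2\mathcal J\succ0$. Let $s=\max\{0,-\lambda_{\min}(A)\}<1$. By (5), the eigenvalues are real and at least $-s(2-s)>-1$. Write $\mathcal A=UEU^{\mathsf T}$, with $U^{\mathsf T}U=I$ and $E$ diagonal and invertible, and put $\hat H=U^{\mathsf T}HU$. By (3), for a full-rank factorization of $P$, the matrix in (4) is congruent to $E^{-1}-\hat H$, and $n_-(\mathcal S)=n_-(E)$. In turn, $E^{-1}-\hat H$ is congruent to $(\hat H^{1/2}E\hat H^{1/2})^{-1}-I$. The negative eigenvalues of this matrix correspond to the eigenvalues of $\mathcal AH$ that are negative or exceed one. Exactly $n_-(E)$ are negative, so (b) follows.

*Lemma III.1.* The suprema of $\|\nabla V_k\|$ over unit cubes are identically distributed and have Gaussian tails. By the Borel–Cantelli lemma, $\sup_{\|W\|\le t}\|\nabla\mathcal V\|=o(t)$ almost surely. Brouwer's theorem then gives a solution of (2).

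We use the weighted Kac–Rice formula [21, Theorem 6.4 and Proposition 6.5]. Let $F:\mathbb R^n\to\mathbb R^n$ be a smooth Gaussian field with constant nonsingular covariance at each point, and let $Y$ be a continuous field jointly Gaussian with $F$. Then the zeros of $F$ are almost surely nondegenerate, and
$$\mathbb E\sum_{F(g)=0}\phi(g,Y(g))=\int\mathbb E\big[\,|\det DF(g)|\,\phi(g,Y(g))\ \big|\ F(g)=0\big]\,p_{F(g)}(0)\,dg,\tag{15}$$
where $p_{F(g)}$ is the density of $F(g)$. Both sides define measures, so the formula extends from continuous compactly supported $\phi$ to nonnegative Borel $\phi$.

The map $g\mapsto W=-\mathcal Pg/\nu$ is a bijection from the zeros of $F(g)=g-\nabla\mathcal V(-\mathcal Pg/\nu)$ to the equilibria. We have $DF=I+\mathcal X\mathcal P$. This is independent of $F(g)$, because the odd moments of $\omega$ vanish. As a function of $g$, $p_{F(g)}(0)$ is the $\mathcal N(0,I_K\otimes R_g)$ density. Applying (15) with the weights $\mathbb I\{\mathrm{ind}=j\}$ and $\mathbb I\{\mathrm{ind}=j\}\|\mathcal Pg\|^2/(2\nu K)$ gives (6) and (7). ∎

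## Appendix B. Proof for Lemma III.2

The difference of the two covariance tensors is fully symmetric. By polarization, it is a finite sum $\sum_m\alpha_mv_m^{\otimes4}$ with real $\alpha_m$ of either sign. Thus $q(u)=\sum_m\alpha_m(v_m^{\mathsf T}u)^4$.

Take $Z_0,Z_1$ independent and let $Y_t=S+\sqrt{1-t}\,Z_0+\sqrt t\,Z_1$. For smooth $f$ with polynomially bounded derivatives, Gaussian integration by parts gives
$$\mathbb Ef(Y_1)-\mathbb Ef(Y_0)=\frac12\int_0^1\mathbb E\sum_m\alpha_m\,\partial_m^2f(Y_t)\,dt,\tag{16}$$
where $\partial_m$ is the derivative in the direction $v_mv_m^{\mathsf T}$.

Choose a smooth $\phi_\epsilon$ with $\phi_\epsilon(0)=\phi_\epsilon'(0)=0$ such that $\phi_\epsilon''$ is a probability density with compact support in $(0,\epsilon)$ and $\phi_\epsilon''(x)\le\epsilon/x$. This is possible because $1/x$ is not integrable at zero. Put
$$f(Y)=\phi_\epsilon(|\det Y|)\,\mathbb I\{n_-(Y)=j\}.$$
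Then $|f-f_j|\le\epsilon$. Also, $f$ is smooth, because it vanishes near the singular matrices and $n_-$ is locally constant elsewhere. Since $\det(Y+svv^{\mathsf T})=\det Y+s\,v^{\mathsf T}\mathrm{adj}(Y)v$, we get
$$\sum_m\alpha_m\partial_m^2f(Y)=\mathbb I\{n_-(Y)=j\}\,\phi_\epsilon''(|\det Y|)\,\kappa(Y),\qquad\kappa(Y)=\sum_m\alpha_m\big(v_m^{\mathsf T}\mathrm{adj}(Y)v_m\big)^2.\tag{17}$$

Let $Y$ have eigenvalues $\lambda_i$ and orthonormal eigenvectors $u_i$. Then $\mathrm{adj}(Y)=\sum_ia_iu_iu_i^{\mathsf T}$ with $a_i=\prod_{p\ne i}\lambda_p$. For $i\ne l$, we have $a_ia_l=\det Y\prod_{p\ne i,l}\lambda_p$. Expanding the square in $\kappa$ therefore gives
$$\kappa(Y)\ge\sum_ia_i^2\,q(u_i)-c\,|\det Y|\,(1+\|Y\|)^n.\tag{18}$$
The first sum is nonnegative, and $x\phi_\epsilon''(x)\le\epsilon$. Hence (17) is at least $-c\epsilon(1+\|Y\|)^n$. Substituting into (16) and letting $\epsilon\to0$ proves (8).

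For strictness, let $Y^\star=S+Z^\star$. The derivative of $\det$ at $Y^\star$ in the direction $Z^\star$ is nonzero. So $Y^\star$ has corank one, and $\kappa(Y^\star)>0$ by (18). For $0<t<1$, the $Y_t$ have a common affine support, which contains $S+sZ^\star$ for all $s$. In this support, take a small coordinate box around $Y^\star$ on which $\det$ is one of the coordinates and $\kappa\ge c'>0$.

The half of the box where $\det Y/\det S>0$ is connected and contains $S+sZ^\star$ for $s$ slightly below one. Therefore $n_-=n_-(S)$ on that half. The density of $Y_t$ is bounded below on the box for $t\in[1/4,3/4]$, and $\phi_\epsilon''$ integrates to one. The box thus contributes at least a positive constant to (16) for all small $\epsilon$, while its complement contributes at least $-c\epsilon$. ∎

We record a second consequence of (16). Let $Z$ be of Hessian type and let $Y,F$ be fixed complex matrices. The polynomial $Z\mapsto\det(Y+FZ)$ is affine in rank-one directions, so
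$$\mathbb E\det(Y+FZ)=\det Y.\tag{19}$$

## Appendix C. Proofs for Theorems III.3 and III.4

*Theorem III.3.* Use the factorizations $P=CSC^{\mathsf T}$ and $TPT^{\mathsf T}=(TC)S(TC)^{\mathsf T}$. By (6) and (13), it suffices to apply Lemma III.2 with $\mathcal S$ in place of $S$ and
$$Z_1=\mathcal C^{\mathsf T}\mathcal X\mathcal C,\qquad Z_0=\mathcal C^{\mathsf T}\mathcal T^{\mathsf T}\mathcal X\mathcal T\mathcal C.$$
Given $u$, write $\mathcal Cu=\mathrm{col}\{\psi_k\}$ and $x(z)=(z^{\mathsf T}\psi_k)_{k}\in\mathbb R^K$. Independence across agents gives
$$q(u)=\nu^{-2}\int\big(\|x(z)\|_4^4-\|Tx(z)\|_4^4\big)\,\omega(dz)\ge0.$$

For strictness, let $v=e_k\otimes e$ with $e$ a unit vector. The matrix $\mathcal X^\star=-vv^{\mathsf T}/p_{kk}$ lies in the support of $\mathcal X$, because $\omega$ has a positive density. It satisfies $\det(I+s\mathcal P\mathcal X^\star)=1-s$. The vector $u=\mathcal S\mathcal C^{\mathsf T}v$ is a null vector of $\mathcal S+\mathcal C^{\mathsf T}\mathcal X^\star\mathcal C$, and $\mathcal Cu=Pe_k\otimes e$. Thus $q(u)$ is a positive multiple of $\|Pe_k\|_4^4-\|TPe_k\|_4^4$.

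Finally, if $T$ is doubly stochastic, Jensen's inequality gives $\|Tx\|_4\le\|x\|_4$. Equality requires $x$ to be constant on the support of each row of $T$.

*Theorem III.4(a).* For $0<s<1$, let
$$Q_s=(1-s)(I-sA)^{-1}=\exp\Big(-\sum_{n\ge1}\frac{s^n}n(I-A^n)\Big).$$
Then $P_{con}=Q_{1/(1+\theta)}$ and $P_{dif}=AQ_{1-\theta}$. Reducing $\mu$ raises $s$ from some $s_1$ to some $s_0$. This replaces $P$ by $TPT$, where
$$T=\exp\Big(-\frac12\sum_{n\ge1}\frac{s_0^n-s_1^n}n(I-A^n)\Big)$$
is symmetric and doubly stochastic with positive entries. Since $A\ne\mathbf 1\mathbf 1^{\mathsf T}/K$, the matrix $P$ has a nonconstant column, and Theorem III.3 gives strict monotonicity. As $\mu\to0$, we have $P\to P_{cen}$. The counts converge by (6), (14) and dominated convergence.

*Theorem III.4(b).* By (3), $P_{dif}(\mu/(1+\mu\nu))=AP_{con}(\mu)$. This equals $TP_{con}(\mu)T$ for any symmetric $T$ with $T^2=A$. It suffices to find such a $T$ that fixes $\mathbf 1$ and strictly reduces the $4$-norm of every nonconstant vector. A doubly stochastic root does so, because equality in Jensen's inequality forces $x_k=x_\ell$ whenever $a_{k\ell}>0$.

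Suppose instead that $A=(3I+2A')/5$ with $A'$ symmetric and doubly stochastic. With $\rho=2/3$,
$$-\log A=\sum_{n\ge1}\frac{(-1)^{n+1}\rho^n}n(I-A'^{\,n}).$$
For real $a,b$,
$$\tfrac34(a|a|-b|b|)^2\le(a-b)(a^3-b^3)\le\tfrac98(a|a|-b|b|)^2.\tag{20}$$
Indeed, for equal signs the ratio of the middle term to the square is $1-ab/(a+b)^2$. For opposite signs it is $1+t-2t^2$, where $t=|ab|/(a^2+b^2)\le1/2$.

Let $x^3$ and $v=x|x|$ be taken entrywise. For symmetric doubly stochastic $F$, we have $x'^{\mathsf T}(I-F)x=\frac12\sum_{k,\ell}F_{k\ell}(x'_k-x'_\ell)(x_k-x_\ell)$. Use the lower bound in (20) for odd $n$ and the upper bound for even $n$. This yields $(x^3)^{\mathsf T}(-\log A)x\ge v^{\mathsf T}\gamma(A')v$, where
$$\gamma(\lambda)=\frac34\sum_{n\text{ odd}}\frac{\rho^n}n(1-\lambda^n)-\frac98\sum_{n\text{ even}}\frac{\rho^n}n(1-\lambda^n)=\frac12\int_\lambda^1\frac{1-t}{1-\rho^2t^2}\,dt.$$
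The function $\gamma$ is positive on $[-1,1)$. Hence $\|A^tx\|_4^4$ is strictly decreasing in $t$ for nonconstant $x$, and $T=A^{1/2}$ has the required property. ∎

## Appendix D. Proof for Theorem IV.2(a) and (d)

Under Assumption IV.1, the covariance of $X_k$ is $\frac{\beta^2}M(\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc}+\delta_{ab}\delta_{cd})$. We may therefore write $\mathcal X=\beta(\mathcal G+D_\xi)$. Here $\mathcal G=\mathrm{diag}\{G_k\}$ consists of independent GOE matrices with off-diagonal variance $1/M$, and $\xi\sim\mathcal N(0,I_K/M)$ is independent of them, with density $\varphi$. For any real symmetric $B$, define
$$\Delta_B=\det\big(I+\mathcal B(\mathcal G+D_\xi)\big),\qquad\bar N(B)=\mathbb E|\Delta_B|,\qquad\bar N_0(B)=\mathbb E\big[|\Delta_B|;\,\mathrm{ind}=0\big].$$
Thus $N(P)=\bar N(\beta P)$. We prove (a) for $\bar N(B)$ with arbitrary symmetric $B$.

*Threshold.* We have $\mathrm{Tr}\,B[y]^2=y^{\mathsf T}(B\circ B)y$. Hence $\Phi(y)\le\frac12y^{\mathsf T}(B\circ B-I)y$, with error $O(\|y\|^4)$ near zero. The matrix $B\circ B$ has a nonnegative top eigenvector, so $\Sigma>0$ exactly when $\Lambda>1$.

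*Lower bound.* Weighting by $e^{\mathrm iMy^{\mathsf T}\xi}$ shifts $\xi$ by $\mathrm iy$ in expectations of polynomials. By (19),
$$\mathbb E\big[\Delta_B\,e^{\mathrm iMy^{\mathsf T}\xi}\big]=e^{-M\|y\|^2/2}\det(I+\mathrm iBD_y)^M.$$
For $y\ge0$, the right side has modulus $e^{M\Phi(y)}$. Thus $\bar N(B)\ge e^{M\Sigma}$.

*Truncation.* Let $\Xi=\max_k(\|G_k\|+|\xi_k|)$. Its mean is bounded uniformly in $M$, and it is an $O(M^{-1/2})$-Lipschitz function of standard Gaussians. Also, $|\Delta_B|\le e^{KM\|B\|\Xi}$. Gaussian concentration gives $R=R(K,\|B\|)$ such that
$$\mathbb E\big[|\Delta_B|;\,\Xi>R\big]\le e^{-M}.\tag{21}$$
Since $\|\nabla^2\mathcal J\|\le\nu+\sigma\Xi$ and $\|\beta P\|=\beta$, part (d) follows from (15).

*A duality.* Let $\Delta_B'$ be $\Delta_B$ with the variance of each $\xi_k$ halved to $1/(2M)$. Suppose first that $B$ is invertible, with inverse $Q$. Introduce anticommuting generators $\eta_{kia}$ for $k\le K$, $i\le M$ and $a\le4$, collected into four vectors $\eta_a$. Up to a fixed sign, $\det(Y)^2$ is the top coefficient of $\exp(\eta_1^{\mathsf T}Y\eta_2+\eta_3^{\mathsf T}Y\eta_4)$. We apply this to $Y=Q\otimes I_M+\mathcal G+D_\xi$.

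Let $\chi$ be the random part of the exponent that belongs to agent $k$, and let $\tau_{ab}=\sum_i\eta_{kia}\eta_{kib}$. Elements of even degree commute, so $\mathbb Ee^{\chi}=e^{\mathbb E\chi^2/2}$. The three terms of the covariance give
$$M\,\mathbb E\chi^2=-2\tau_{13}\tau_{24}+\big(2\tau_{14}\tau_{23}-\tau_{12}^2-\tau_{34}^2\big)+\tfrac12(\tau_{12}+\tau_{34})^2.$$
The same second moment is produced by
$$\chi'=\mathrm i\big[z_0(\tau_{12}-\tau_{34})+z_1\tau_{14}-\bar z_1\tau_{23}+z_2\tau_{13}+\bar z_2\tau_{24}\big],$$
where $z_0$ and the real and imaginary parts of $z_1,z_2$ are independent $\mathcal N(0,1/(2M))$ variables.

Replace $\chi$ by $\chi'$, independently for each agent. The exponent becomes a sum over $i$ of $M$ identical forms in disjoint generators. The antisymmetric matrix of each form is $(I_K\otimes\Omega)(Q\otimes I_4+\mathrm i\mathcal Y)$. Here $\Omega$ is the antisymmetric matrix whose nonzero upper entries are $\Omega_{12}=\Omega_{34}=1$, and $\mathcal Y=\mathrm{diag}\{Y_k\}$ with
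$$Y_k=\begin{bmatrix}z_0&0&\bar z_1&-\bar z_2\\0&z_0&z_2&z_1\\z_1&\bar z_2&-z_0&0\\-z_2&\bar z_1&0&-z_0\end{bmatrix}=Y_k^*,\qquad Y_k^2=y_k^2I_4,\quad y_k=\sqrt{z_0^2+|z_1|^2+|z_2|^2}.$$
The top coefficient is, up to sign, the $M$th power of the Pfaffian. Using $\mathrm{Pf}^2=\det$ and dividing by $\det(Q)^{2M}$, we obtain
$$\mathbb E\Delta_B'^{\,2}\le\mathbb E\,|\det(I+\mathrm iF)|^{M/2},\qquad F=(B\otimes I_4)\mathcal Y.\tag{22}$$
By continuity, (22) also holds for singular $B$.

*Upper bound.* Since $F$ is a product of two Hermitian matrices, $|\det(I+\mathrm iF)|^2=\det(I+F^2)$. Write $\mathcal Y=D_y^{1/2}UD_y^{1/2}$ with $U$ unitary. Then $F$ has the same eigenvalues as $(B[y]\otimes I_4)U$. Weyl's majorant theorem [22] states that $\sum\phi(|\lambda_i|)\le\sum\phi(s_i)$ for the eigenvalues and singular values of a matrix, whenever $\phi(e^t)$ is convex and increasing. With $\phi(x)=\log(1+x^2)$, it gives
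$$|\det(I+\mathrm iF)|^2\le\det\big(I+B[y]^2\big)^4.$$
The $5K$ Gaussian variables have density $(M/\pi)^{5K/2}e^{-M\|y\|^2}$. Consequently,
$$\mathbb E\Delta_B'^{\,2}\le(M/\pi)^{5K/2}\,e^{2(M-1)\Sigma}\int_{\mathbb R^{5K}}e^{2\Phi(y)}\le cM^{5K/2}e^{2M\Sigma}.$$
Now $\varphi^2$ is $(M/4\pi)^{K/2}$ times the density with halved variance. Hence
$$\int\mathbb E_{\mathcal G}\big[\Delta_B^2\big]\,\varphi(\xi)^2\,d\xi\le cM^{3K}e^{2M\Sigma}.\tag{23}$$
The Cauchy–Schwarz inequality over $\xi\in[-R,R]^K$, together with (21), proves the upper bound in (9). ∎

## Appendix E. Proof for Theorem IV.2(b)

*Localizing $\xi$.* For $m\in\mathbb R^K$ with $\det(I+BD_m)>0$, define the symmetric matrix $B_m=(I+BD_m)^{-1}B$ and
$$h(m)=\log\det(I+BD_m)+\tfrac12\|m\|^2.$$
Let $b_m$ be the diagonal of $B_m$, and let $b=b_0$. Then $\nabla h(m)=b_m+m$ and $\nabla^2h(m)=I-B_m\circ B_m$. Shifting $\xi$ by $m$ gives
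$$\mathbb E\big[|\Delta_B|\,e^{Mm^{\mathsf T}\xi}\big]=e^{Mh(m)}\bar N(B_m).\tag{24}$$
If $\Lambda<1$, then $\bar N(B_m)\le cM^{3K/2}$ for small $m$, by Appendix D. Markov's inequality with $m=\pm\epsilon e_k$ and small $\epsilon$ yields, for each $\delta>0$,
$$\mathbb E\big[|\Delta_B|;\,\|\xi-b\|_\infty>\delta\big]\le ce^{-c'M}.\tag{25}$$

*The free model.* Let $l_1,\dots,l_K$ be the creation operators on the full Fock space over $\mathbb C^K$, so that $l_k^*l_\ell=\delta_{k\ell}$. We use two known facts. For fixed Hermitian matrices $a_0,\dots,a_K$, consider $a_0\otimes I_M+\sum_ka_k\otimes G_k$ and its free version, in which $l_k+l_k^*$ replaces $G_k$.

- (F1) For every $\epsilon>0$, the spectrum of the random matrix lies within $\epsilon$ of that of the free version, with probability tending to one [23].
- (F2) The mean empirical spectral distribution of the random matrix converges weakly to a law whose support is the whole spectrum of the free version. This is asymptotic freeness together with faithfulness of the trace [24, Ch. 5].

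Let $L=\sum_ke_ke_k^{\mathsf T}\otimes l_k$. For any $K\times K$ matrix $F$, $L^*FL$ is the diagonal part of $F$. In particular,
$$L^*BL=D_b,\qquad L^*BD_yBL=D_{(B\circ B)y}.\tag{26}$$
Iterating gives $\|(BL)^n\|^2=\|(B\circ B)^n\mathbf 1\|_\infty$. So $BL$ has spectral radius at most $\sqrt\Lambda<1$, and the same holds for $BL^*=(LB)^*$. By (26),
$$I+B\big(t(L+L^*)+t^2D_b\big)=(I+tBL^*)(I+tBL).$$
These operators therefore have uniformly bounded inverses for $t\in[0,1]$.

*The index.* Define
$$\varsigma(\mathcal G)=\min_{0\le t\le1}s_{\min}\big(I+\mathcal B(t\mathcal G+t^2D_b)\big),$$
where $s_{\min}$ is the least singular value. Apply (F1) to the Hermitian dilations $\begin{bmatrix}0&F\\F^*&0\end{bmatrix}$ of these matrices on a fine finite grid of $t$, and use $\mathbb P(\|\mathcal G\|\le3)\to1$. This gives $\delta_0>0$ with $\mathbb P(\varsigma\ge2\delta_0)\to1$. Since $\varsigma$ is $O(M^{-1/2})$-Lipschitz in standard Gaussians, concentration gives $\mathbb P(\varsigma<\delta_0)\le ce^{-c'M}$.

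Choose $\delta$ with $\delta\|B\|<\delta_0$. Suppose $\varsigma\ge\delta_0$ and $\|\xi-b\|_\infty\le\delta$. Then the determinant does not vanish along the path $t\mathcal G+t^2D_b$, or along the segment from $\mathcal G+D_b$ to $\mathcal G+D_\xi$. The index is therefore zero. By (23) and the Cauchy–Schwarz inequality, the event $\{\varsigma<\delta_0,\ \|\xi-b\|_\infty\le\delta\}$ contributes at most $ce^{-c'M}$ to $\mathbb E|\Delta_B|$. With (25), this gives
$$\mathbb E\big[|\Delta_B|;\,\mathrm{ind}\ne0\big]\le ce^{-c'M}.\tag{27}$$

By (19), $\mathbb E\Delta_B=1$, and $\Delta_B>0$ at index zero. So $N(P)-1$ is at most twice the left side of (27). There is always an equilibrium, so the probability of two or more is at most $N(P)-1$. Finally, (27) bounds the probability of an equilibrium with nonzero index. ∎

## Appendix F. Proof for Theorem IV.2(c)

Here $B\succeq0$ has positive entries. If $\Lambda\le1$, then $\Sigma_0=0$, because $\log(1+x)-x/(1+x)\le x^2/2$ for $x\ge0$. Theorem III.3 with $T=0$ shows that $\bar N_0\ge1$ for every symmetric matrix. Together with (9), this settles the case $\Lambda\le1$. Assume now that $\Lambda>1$.

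*The maximizer.* For $m\ge0$,
$$\Psi(m)=h(m)-m^{\mathsf T}\nabla h(m),\qquad\nabla\Psi(m)=(B_m\circ B_m-I)m.$$
Near zero, $\Psi(m)=\frac12m^{\mathsf T}(B\circ B-I)m+O(\|m\|^3)$, and $\Psi\to-\infty$ at infinity. Hence $\Sigma_0>0$, and the maximum is attained at some $m\ne0$.

The matrix $\Pi=B_m\circ B_m$ is irreducible. Otherwise $B_m$, and hence $B=(I-B_mD_m)^{-1}B_m$, would be block diagonal. Optimality gives $\Pi m\le m$ entrywise, with equality wherever $m_k>0$. Irreducibility forces $m>0$, so $\Pi m=m$. By the Perron–Frobenius theorem, one is the simple top eigenvalue of $\Pi\succeq0$.

*Lower bound.* For $m'\ge0$, the shift in (24) changes the matrix in (4) by a congruence, so it preserves index zero. Thus
$$h_M(m'):=\frac1M\log\mathbb E\big[|\Delta_B|e^{Mm'^{\mathsf T}\xi};\,\mathrm{ind}=0\big]=h(m')+\frac1M\log\bar N_0(B_{m'}).$$
For $t\ge1$, we have $0\preceq B_{tm}\preceq B_m$, so $B_{tm}\circ B_{tm}\preceq\Pi$ by the Schur product theorem. Hence $1\le\bar N_0(B_{tm})\le cM^{3K/2}$, and $h_M(tm)\to h(tm)$. The function $h_M$ is convex by Hölder's inequality, so
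$$h_M(0)\ge h_M(m)-\epsilon^{-1}\big(h_M((1+\epsilon)m)-h_M(m)\big).$$
Letting $M\to\infty$ and then $\epsilon\to0$ gives $\liminf M^{-1}\log\bar N_0(B)\ge\Psi(m)=\Sigma_0$.

*A constraint on traps.* Let $C=B_m^{1/2}$ and $y=\xi-\nabla h(m)$. By the same congruence, index zero means that
$$Y_M=I+\mathcal C\,(\mathcal G+D_{b_m+y})\,\mathcal C\succ0.$$
We claim that, for fixed $y$ with $m^{\mathsf T}y<0$, this event has probability at most $ce^{-c'M^2}$.

Put $F=CLC$. By (26) applied to $B_m$, the free version of $Y_M$ is $Y=(I+F)^*(I+F)+CD_yC$, and $F^*CD_yCF=CD_{\Pi y}C$. Choose $x$ with $Cx\ne0$. Let $u_0$ be the tensor product of $x$ with the vacuum vector, and let $u_i=(-F)^iu_0$. These vectors lie in different Fock levels, and
$$\langle u_i,CD_yCu_i\rangle=x^{\mathsf T}CD_{\Pi^iy}Cx\to\frac{m^{\mathsf T}y}{\|m\|^2}\,x^{\mathsf T}CD_mCx<0.$$
Also, $\|u_{i+1}\|^2=x^{\mathsf T}CD_{\Pi^ib_m}Cx$ is bounded. For $u=\sum_{i<n}u_i$, we have $(I+F)u=u_0-u_n$. Therefore $\langle u,Yu\rangle\to-\infty$ as $n\to\infty$, and $Y$ has negative spectrum.

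Let $\phi(t)=\min\{1,\max\{-t,0\}\}$. By (F2), the mean of $M^{-1}\mathrm{Tr}\,\phi(Y_M)$ has a positive limit. This statistic is $O(1/M)$-Lipschitz in standard Gaussians and vanishes when $Y_M\succ0$. Gaussian concentration proves the claim.

*Upper bound.* Fix $\delta>0$. The compact set $\{\|\xi\|_\infty\le R,\ m^{\mathsf T}y\le-\delta\}$ is covered by finitely many orthants $\{y<y'\}$ with $m^{\mathsf T}y'<0$, and $Y_M$ is increasing in $y$. By the claim and (21), the region $m^{\mathsf T}y\le-\delta$ contributes $o(1)$ to $\bar N_0(B)$. Elsewhere, $1\le e^{M(m^{\mathsf T}y+\delta)}$. By (24),
$$\bar N_0(B)\le o(1)+e^{M(\Psi(m)+\delta)}\bar N(B_m)\le o(1)+cM^{3K/2}e^{M(\Sigma_0+\delta)}.$$
Since $\delta$ is arbitrary, the proof is complete. ∎

## Appendix G. Proof for Corollary IV.3

The Rayleigh quotient of $B\circ B$ at $\mathbf 1$ is $\beta^2\mathrm{Tr}(P^2)/K=\mathrm{ER}(P)/\mathrm{ER}_c$. On a vertex-transitive graph, $B\circ B$ has constant row sums, so $\mathbf 1$ is its Perron vector.

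The inequalities involving the centralized method follow from Theorems III.4(a) and IV.2. At an eigenvalue $\lambda$ of $A$, we have
$$\frac{\theta|\lambda|}{1-\lambda+\theta\lambda}\le\frac\theta{1-\lambda+\theta}.$$
For $\lambda\ge0$, this reduces to $(1-\lambda)^2\ge0$. For $\lambda<0$, it reduces to $2\theta|\lambda|\le1-\lambda^2$, which follows from $\theta\le1-|\lambda|$.

Thus $-P_{con}\preceq P_{dif}\preceq P_{con}$, and so $B_{dif}[y]=B_{con}[y]^{1/2}FB_{con}[y]^{1/2}$ with $\|F\|\le1$. By Horn's product inequality [22], for each $n$, the product of the $n$ largest singular values of $B_{dif}[y]$ is at most the corresponding product for $B_{con}[y]$. Since $\log(1+e^{2t})$ is convex and increasing, $\Phi_{dif}\le\Phi_{con}$.

If $A\succeq0$, then $0\preceq B_{dif}[y]\preceq B_{con}[y]$. The function $\log(1+x)-x/(1+x)$ is increasing for $x\ge0$, so $\Psi_{dif}\le\Psi_{con}$. ∎

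## Appendix H. Proof for Theorem IV.4

Fix $k$ and $\ell$. Let $U$ be either $V_\ell(w_k)/M$ or $\mathrm{Tr}\,\nabla^2V_\ell(w_k)/M$. At a deterministic $W$, we have $\mathrm{Var}(U)=O(1/M)$ and
$$\mathrm{Cov}\big(U,V_\ell(w)\big)=\psi\big(\|w-w_k\|^2/(2M)\big),$$
where $\psi(r)=\varrho(r)$ in the first case and $\psi(r)=\varrho'(r)+2r\varrho''(r)/M$ in the second. Put $d=w_\ell-w_k$ and $r=\|d\|^2/(2M)$. Differentiating in $w$ gives
$$\bar U:=\mathbb E\big[U\mid\nabla\mathcal V(W)=g\big]=\frac{\psi'(r)\,d^{\mathsf T}g_\ell}{M\zeta^2},\qquad\Gamma:=\mathrm{Cov}(X_\ell,U)=\frac1{M\nu}\Big(\psi'(r)I+\psi''(r)\frac{dd^{\mathsf T}}M\Big).$$
Conditioning on the gradient changes neither the law of $\mathcal X$ nor $\Gamma$. Apply (15) with the bounded weight $(-1)^{\mathrm{ind}}e^{\mathrm itU}$. A Gaussian shift and (19) yield
$$\mathbb E\sum_{\text{equilibria}}(-1)^{\mathrm{ind}}e^{\mathrm itU}=\mathbb E_g\Big[e^{\mathrm it\bar U-t^2\mathrm{Var}(U\mid g)/2}\det\big(I_M+\mathrm it\,p_{\ell\ell}\Gamma\big)\Big],\tag{28}$$
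where $g\sim\mathcal N(0,\zeta^2I)$ and $W=-\mathcal Pg/\nu$.

Both $\psi'(r)$ and $r\psi''(r)$ are bounded uniformly in $r$ and $M$. Hence $\|\Gamma\|=O(1/M)$, and the integrand is bounded. By the law of large numbers,
$$r\to r_{k\ell},\qquad \frac{d^{\mathsf T}g_\ell}{M\zeta^2}\to\frac{p_{k\ell}-p_{\ell\ell}}\nu.$$
Let $a=\varrho'(r_{k\ell})$ in the first case and $a=\varrho''(r_{k\ell})$ in the second. Then $\bar U\to a(p_{k\ell}-p_{\ell\ell})/\nu$, and the determinant tends to $e^{\mathrm itp_{\ell\ell}a/\nu}$. So (28) tends to $e^{\mathrm itp_{k\ell}a/\nu}$.

By Theorem IV.2(b), the left side of (28) differs by $o(1)$ from the characteristic function of $U$ at the unique equilibrium. Therefore $U\to p_{k\ell}a/\nu$ in probability. Averaging over $\ell$ proves (10) and (11). The same argument with $U=J^o(w_k)/M$, which is a function of $g$ alone, proves (12).

For the final comparison, note that $\Lambda_{cen}=\beta^2/K\le\Lambda<1$, so the formulas also apply to the centralized method, for which all $r_{k\ell}$ vanish. For consensus and diffusion, the columns of $P$ are not all equal, so each $k$ has some $\ell$ with $r_{k\ell}>0$. The functions $\varrho''$ and $|\varrho'|$ are strictly decreasing, and each row of $P$ is a positive probability vector. This gives the strict inequalities for (10) and (11). The one for (12) follows from $\mathrm{Tr}(P^2)>1$. ∎
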